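# Ratcheting of Adaptive Performance Funnels Under Coupled Input Saturation: An Exact Dead-Zone Threshold for Station Keeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive prescribed performance controllers widen their funnels during saturation, with the aim of giving up accuracy only when this is unavoidable. This paper shows that the widening can sustain itself. Consider a station-keeping vehicle with any symmetric, nondiagonal inertia matrix, under the mismatch-driven controller of Gkesoulis et al. For every choice of gains, there is a smooth periodic load, strictly within the actuator limits, that prevents recovery from a range of initial funnels. The position error persists at a level independent of the requested accuracy. We then determine the dead zone in the adaptation that prevents this effect. Its threshold depends only on the inertia matrix. Suppose that accuracy $\varepsilon$ is achievable with a thrust reserve of order $\sqrt\varepsilon$, and that the funnels start at width $\varepsilon$. Their worst-case width is of order $\varepsilon$ above the threshold, is $O(\sqrt\varepsilon)$ at it, and stays bounded away from zero below it. The upper bounds extend to moving references with small initial errors.

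## I. INTRODUCTION

An underwater vehicle that holds position near a structure may use most of its thrust against waves and currents. Its motion channels are also coupled through rigid-body and added inertia. A controller that relaxes its accuracy specification under saturation should therefore distinguish a real shortage of thrust from saturation caused by its own transients.

Prescribed performance control [2] and funnel control [3] confine errors to envelopes without using a plant model. Under input limits, fixed envelopes require feasibility conditions [4]. An alternative is to widen the envelopes using the mismatch between requested and delivered input [5]–[8]. Gkesoulis et al. [1] developed such a design for underwater vehicles with coupled inputs. They bound the loss of accuracy by the largest mismatch, which is itself generated by the closed loop.

Existing recovery results apply on intervals without saturation or for sufficiently large saturation levels [5]. For single-input plants, recovery is also known under an authority condition on closed-loop signals [9], where the a priori computation of funnel bounds is left open. Faster recovery after saturation has ended is studied in [10], and plant and feedback input requirements are compared for a scalar example in [11]. To our knowledge, the following question has not been asked: *can widening a funnel cause the saturation that widens it again, on a task that the actuators could perform exactly?*

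The mechanism is simple. Suppose that channel 1 is loaded almost to its limit, so its momentum can hardly be reduced. If the load on channel 2 reverses, the second error crosses its unsaturated band. Inertial coupling then pushes the first error outward by an amount proportional to the second funnel. The first funnel widens, its gain drops, and the channels exchange roles. We call this *ratcheting*, after the incremental deformation of plastic structures under cyclic loads [12].

We study the controller of [1] with a dead zone of relative size $q\ge1$, where $q=1$ is the original design. The contributions are as follows.

- We define a threshold $r(M)$. For station keeping with a symmetric zero pattern in $M$, ratcheting occurs whenever $q<r(M)$. This includes the design of [1] for every such nondiagonal $M$.
- Above the threshold, the funnels stay within a constant factor of any small envelope that shrinks slowly enough and that some input can meet with a proportional reserve. That input may know the model and the future, and the horizon is infinite.
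- At the threshold we prove a square-root bound, which is sharp for diagonal inertia and the usual logarithmic transformation.
- We compute $r(M)$ for symmetric two-channel inertias, where $q=3$ always suffices. No universal value exists for three channels.

Dead zones are a classical remedy for drift in adaptive control [13], [14]. Our proofs also draw on invariant sets [15] and on the boundedness of successive projections [16], [17]. The new results are the ratcheting effect and its exact threshold.

Section II formulates the problem, Section III contains the design and analysis, Section IV evaluates the threshold, and Section V concludes.

## II. PROBLEM FORMULATION

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. Inequalities are componentwise, and $\mathbf 1_i$ is the $i$th unit vector.

### A. System Dynamics

We use the model of [1], with an external load displayed separately:

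$$
M(\eta,\dot\eta)\ddot\eta+C(\eta,\dot\eta)\dot\eta+N(t,\eta,\dot\eta)=u+d(t),\qquad |u_i|\le\bar\tau_i,\qquad \eta\in\mathbb R^m. \tag{1}
$$

**Assumption 1.** The functions $M,C,N$ are continuous. On compact sets of $(\eta,\dot\eta)$ they are bounded and Lipschitz in $(\eta,\dot\eta)$, uniformly in $t$. The load is continuous and satisfies $|d|\le\bar d$, for a fixed $\bar d>\max_i\bar\tau_i$.

**Assumption 2.** The matrix $M+M^T$ is positive definite.

**Assumption 3.** The state is measured. The reference $\eta_d$ is $C^2$, and $\eta_d,\dot\eta_d,\ddot\eta_d$ are bounded.

Let $e=\eta-\eta_d$ and $s_i=\dot e_i+\alpha_ie_i$, with $\alpha_i>0$. The matrix $M_d(t)=M(\eta_d,\dot\eta_d)$ is Lipschitz in time, and the closure $\mathcal M$ of its range is compact. Let $\tau_d$ be the left side of (1) evaluated on $\eta_d$. While $|e|,|s|\le1$, the acceleration is bounded, and subtraction gives

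$$
M_d\dot s=u+d-\tau_d+g,\qquad |g|\le L_0(|e|+|s|), \tag{2}
$$

with one constant $L_0$ for all admissible inputs and loads.

By *station keeping* we mean the following special case.

- The reference is $\eta_d\equiv\eta_0$, with $N(t,\eta_0,0)=0$. Thus $\tau_d=0$.
- The vehicle starts at rest at $\eta_0$.
- The matrix $M_0=M(\eta_0,0)$ has a symmetric zero pattern: its $(i,j)$ entry vanishes exactly when its $(j,i)$ entry does.

In this case, any load with $|d_i|\le\bar\tau_i$ can be rejected exactly by $u=-d$.

### B. Control Problem

A *benchmark* is any solution $(\eta^*,u^*)$ of (1) on $[0,\infty)$ under the same load, with $u^*$ measurable. It has *accuracy* $\varepsilon(t)$ and *reserve* $\delta(t)$ if its errors and input satisfy

$$
|e^*(0)|\le\varepsilon(0),\qquad |s^*(t)|\le\varepsilon(t),\qquad |u_i^*(t)|\le\bar\tau_i-\delta(t).
$$

The problem is to decide when the existence of an accurate benchmark forces the adaptive funnels to be narrow. The controller has no access to the benchmark.

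## III. MAIN RESULTS

### A. Control Design

*Step 1:* Choose an odd, strictly increasing $C^1$ bijection $T:(-1,1)\to\mathbb R$ and gains $k_i>0$. As in [1], set

$$
\xi_i=s_i/\rho_i,\qquad \tau_i=-k_iT(\xi_i),\qquad u_i=\operatorname{sat}(\tau_i), \tag{3}
$$

where $\operatorname{sat}$ clips to $[-\bar\tau_i,\bar\tau_i]$. Saturation begins at $|\xi_i|=\theta_i:=T^{-1}(\bar\tau_i/k_i)$. Write $u_i=-f_i(\xi_i)$, extending $f_i$ to $\mathbb R$ by its saturated values.

*Step 2:* Choose $q\ge1$ with $q\theta_i<1$ for all $i$. Every $q$ is available for sufficiently large gains. Put $\Lambda_i=k_iT(q\theta_i)-\bar\tau_i$.

*Step 3:* With $\beta_i,\ell_i,\rho_{i,\infty}>0$ and $\rho_i(0)>\max\{|s_i(0)|,\rho_{i,\infty}\}$, let

$$
\begin{aligned}
\dot\rho_i&=-\beta_i(\rho_i-\rho_{i,\infty})+w_i,\\
w_i&=\ell_i\big[|\tau_i-u_i|-\Lambda_i\big]_+=\ell_ik_i\big[T(|\xi_i|)-T(q\theta_i)\big]_+ .
\end{aligned} \tag{4}
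$$

For $q=1$, this is the controller of [1].

**Remark 1.** The closed loop has a unique maximal solution with $|\xi_i|<1$ and $\rho_i\ge\rho_{i,\infty}$. Moreover,

$$
\rho_i\dot\xi_i=\dot s_i+\beta_i(\rho_i-\rho_{i,\infty})\xi_i-w_i\xi_i .
$$

If $\rho$ is bounded, so are $s,e,\dot s$. Since $w_i\to\infty$ as $|\xi_i|\to1$, each $\xi_i$ then stays away from $\pm1$. A bound on $\rho$ therefore gives continuation and boundedness of all signals.

Constants below may depend on the plant, reference, input limits, $\bar d$, $T$, and $k_i,\ell_i,\alpha_i,\beta_i,q$. They never depend on $\rho_\infty$, on $\rho(0)$, or on the particular load. Put $\bar\beta=\max_i\beta_i$ and $\underline\theta=\min_i\theta_i$.

### B. Stability and Performance Analysis

*Auxiliary quantities:* Let $M+M^T$ be positive definite and $G=M^{-1}$, so that $G_{ii}>0$. Define the *kick*

$$
\Pi_{i,v}(s)=s+\frac{v-s_i}{G_{ii}}\,G\mathbf 1_i .
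$$

It sets $s_i=v$ and leaves $(Ms)_j$ unchanged for $j\ne i$.

For $b>0$, consider the points reached from $0$ by finitely many kicks $\Pi_{i,v}$ with $|v|\le b_i$. Let $\mathcal K(M,b)$ be their closed convex hull. It is invariant under these kicks because they are affine, and $\mathcal K(M,ab)=a\mathcal K(M,b)$ for $a>0$. Define

$$
\Phi_i(M,b)=\sup_{s\in\mathcal K(M,b)}|s_i|,\qquad
r(\mathcal M)=\inf_{b>0}\ \sup_{M\in\mathcal M}\ \max_i\frac{\Phi_i(M,b)}{b_i}\in[1,\infty], \tag{5}
$$

and write $r(M)=r(\{M\})$.

**Lemma 1.**

(a) If $\mathcal K(M,b)$ is bounded, it contains $\prod_i[-b_i,b_i]$, and

$$
\Phi_i(M,b)\ge b_i+\frac{2}{M_{ii}}\sum_{j\ne i}|M_{ij}|b_j . \tag{6}
$$

Consequently, for every $M$ and $i\ne j$,

$$
r(M)\ge1+2\kappa_{ij},\qquad \kappa_{ij}:=\sqrt{\frac{|M_{ij}M_{ji}|}{M_{ii}M_{jj}}}.
$$

(b) Suppose that $M$ has a symmetric zero pattern. Then $r(M)$ is the largest value of $r$ among its irreducible diagonal blocks. The infimum in (5) is attained if it is finite, and $r(M)=1$ exactly when $M$ is diagonal.

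(c) If every $M\in\mathcal M$ is symmetric with condition number at most $\chi$, then $r(\mathcal M)\le m\chi^{m/2}$.

*Proof.* (a) For $v$ in the box, the average of the maps $\Pi_{i,v_i}$ has a fixed point in the compact convex set $\mathcal K$. The columns of $G$ are independent, so that point is $v$.

Now take $y_i=b_i$ and $y_j=b_j\operatorname{sgn}M_{ij}$ for $j\ne i$. Apply the same argument to the maps $\Pi_{j,-y_j}$, $j\ne i$, on the invariant slice $\{s\in\mathcal K:(Ms)_i=(My)_i\}$. It gives a point with $s_j=-y_j$ for $j\ne i$, whose $i$th coordinate is the right side of (6).

If $\Phi\le r'b$, then (6) gives $(r'-1)b_i\ge2|M_{ij}|b_j/M_{ii}$. Multiplying by the inequality with $i,j$ exchanged proves the last claim.

(b) After a permutation, $M$ is a direct sum of irreducible blocks, and $\mathcal K$ is the corresponding product. Within a block, (6) bounds all ratios $b_j/b_i$ along a minimizing sequence. Each $\Phi_i$ is a supremum of linear functions of $b$, hence lower semicontinuous. This gives attainment. The last assertion follows from (a) and from $r=1$ for scalar blocks.

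(c) For symmetric $M$, kicks are projections onto hyperplanes in the metric of $M$, so boundedness follows from [16], [17]. We give a direct estimate.

Scale $M$ so that the eigenvalues of $G$ lie in $[1/\chi,1]$, and take $b_i=1$. Put $x=M^{1/2}s$ and $a_i=G^{1/2}\mathbf 1_i$. Then $s_i=\langle a_i,x\rangle$, $\|a_i\|\le1$, and kick $i$ moves $x$ along $a_i$. Let $Q_I$ project orthogonally onto $\{a_i:i\in I\}^\perp$. Define

$$
h_0=0,\qquad h_{k+1}=\sqrt\chi\,(1+h_k),\qquad U(x)=\max_I\big(\|Q_Ix\|^2+h_{|I|}^2\big).
$$

Let $x$ be the result of a kick in channel $j$. Suppose that a maximizing set $I$ omits $j$, and let $k=|I|$. Comparison with the empty set gives $\|x-Q_Ix\|\le h_k$. Since $\|Q_Ia_j\|^2\ge1/\chi$ and $|\langle a_j,x\rangle|\le1$,

$$
\|Q_Ix\|^2-\|Q_{I\cup\{j\}}x\|^2=\frac{\langle a_j,Q_Ix\rangle^2}{\|Q_Ia_j\|^2}
\le\chi\big(1+\sqrt{1-1/\chi}\,h_k\big)^2\le h_{k+1}^2-h_k^2 .
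$$

Hence some maximizing set contains $j$. Its term was unchanged by the kick, so $U$ did not increase. On the orbit of $0$, therefore, $|s_i|\le\|x\|\le h_m\le m\chi^{m/2}$. ∎

We first show what happens below the threshold.

**Theorem 1.** Consider station keeping under Assumptions 1–3 and the controller (3)–(4), with $q<r(M_0)$. There are constants $\mu<1$ and $R_0,L>0$ such that the following hold for every $R\in(0,R_0]$.

*(i) Ratcheting from any width:* For every choice of $\rho_\infty$ and $\rho(0)$, some smooth load with $|d_i|\le\mu\bar\tau_i$ produces $|\rho(t)|\ge R$ at a time $t\le LR$.

*(ii) Failure of recovery:* Suppose that $M_0$ is symmetric. There exist $\lambda\in(0,R)$, $c_*>0$, and one smooth periodic load, with zero mean and $|d_i|\le\mu\bar\tau_i$, such that

$$
\sum_i\rho_i(t)\ge\lambda/2\qquad\text{for all }t\ge0 \tag{7}
$$

whenever $\lambda\le\rho_i(0)<R$ for all $i$, regardless of $\rho_\infty$. If also $|\rho_\infty|\le\lambda/(4m)$, then $\limsup_{t\to\infty}|e(t)|\ge c_*$.

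*Proof.* By Lemma 1(b), $M_0$ has an irreducible block $M$, with index set $I$, such that $r(M)>q$. All loads will vanish outside $I$. Put $\Sigma=\sum_{i\in I}\rho_i$.

*Step 1: One load for all funnel shapes.* A *shape* is a vector $\hat\rho\in\mathbb R^I$ with $\hat\rho\ge0$ and $\sum_i\hat\rho_i=1$. For a measurable load with $|d_i|\le\bar\tau_i$ on a compact interval, a *frozen solution* consists of a Lipschitz $s$ and a measurable $z$ satisfying

$$
M\dot s=d-z,\quad |z_i|\le\bar\tau_i,\quad |s_i|\le q\theta_i\hat\rho_i,\quad z_i=f_i(s_i/\hat\rho_i)\ \text{ if }\hat\rho_i>0. \tag{8}
$$

Say that $d$ *rejects* $\hat\rho$ if no frozen solution exists on the whole interval, from any initial state. We show that every shape is rejected by some load.

Let $F=\{i:\hat\rho_i>0\}$. A frozen solution vanishes outside $F$, so $M_{FF}\dot s_F=d_F-z_F$. For $d=0$, the Lyapunov function used in [1],

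$$
\sum_{i\in F}\int_0^{s_i}f_i(y/\hat\rho_i)\,dy,
$$

has derivative $-z_F^TM_{FF}^{-1}z_F$, which is negative for $s_F\ne0$. A sufficiently long unloaded interval therefore brings every frozen solution into any prescribed neighborhood of $0$. We follow that interval by one of two loads.

Suppose first that $F=I$, and put $b_i=\theta_i\hat\rho_i$. Since $r(M)>q$, finitely many kicks lead from $0$ to a point with $|s_i|>qb_i$ for some $i$. By continuity, each kick $\Pi_{j,v}$ may be taken with $|v|<b_j$.

Ignoring the constraint on $s$ in (8), we realize this kick by setting $d_l=z_l$ for $l\ne j$ and $d_j=\bar\tau_j\operatorname{sgn}(v-s_j)$. Then $s$ moves along $G\mathbf 1_j$. It reaches $s_j=v$ in finite time because $f_j$ is nondecreasing and $|f_j(v/\hat\rho_j)|<\bar\tau_j$. Record the load for the whole sequence as a function of time. By continuous dependence, it forces $|s_i|>qb_i$ from all initial states near $0$, contradicting (8).

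Suppose next that $F\ne I$. Irreducibility gives $i\in I\setminus F$ with $M_{iF}\ne0$. Choose a constant admissible load with $d_i=\bar\tau_i$ and $M_{iF}M_{FF}^{-1}d_F<0$. While $s_F$ is near $0$, (8) gives

$$
z_i=\bar\tau_i-M_{iF}M_{FF}^{-1}(d_F-z_F)>\bar\tau_i ,
$$

again a contradiction.

Rejection persists under small changes of the shape and small admissible $L^1$ changes of the load. Indeed, frozen solutions for convergent data have a subsequence along which $s$ converges uniformly and $z$ weak-$*$, and the limit satisfies (8).

Each shape therefore has a neighborhood rejected by one smooth load that vanishes near the ends of its interval and satisfies $|d_i|<\bar\tau_i$. Finitely many such neighborhoods cover the simplex. Concatenate their loads and the negatives of those loads, and extend periodically. This gives a smooth $P$-periodic load $d_0$ with the following properties:

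- it has zero mean and vanishes near $0$;
- $|d_{0,i}|\le\mu\bar\tau_i$ for some $\mu<1$;
- it rejects every shape on every interval of length $2P$.

*Step 2: Multiplicative growth.* We claim that there is $\gamma>0$ with the following property. Let $\lambda=\Sigma(t_0)$ and $t_1=t_0+2P\lambda$. Suppose that $|\rho|\le\gamma$ on $[0,t_1]$, and that $d(t)=d_0(\sigma_0+(t-t_0)/\lambda)$ on $[t_0,t_1]$ for some $\sigma_0\in[0,P]$. Then

$$
\Sigma(t_1)\ge(1+\gamma)\lambda . \tag{9}
$$

Otherwise, take counterexamples with $\gamma_n\to0$. Then $\lambda_n\to0$. Also $g\to0$ uniformly in (2), because $e(0)=0$ and $|s|\le\gamma_n$. On $[0,2P]$, define

$$
(s^n,\rho^n)(\sigma)=\lambda_n^{-1}(s_I,\rho_I)(t_0+\lambda_n\sigma).
$$

By (4), the derivative of $\exp(\bar\beta\lambda_n\sigma)\rho_i^n(\sigma)$ is at least $w_i\ge0$. The total increments of these functions sum to at most $(1+\gamma_n)\exp(2P\bar\beta\lambda_n)-1$, which tends to zero. Along a subsequence, $\rho^n$ thus converges uniformly to a constant shape $\hat\rho$, and $\int_0^{2P}w_i\,d\sigma\to0$.

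By (2), the functions $s^n$ are bounded and uniformly Lipschitz. Pass to a further subsequence along which they converge uniformly to $s$, the phases $\sigma_0$ converge, and $-u_I$ converges weak-$*$ to $z$.

If $\hat\rho_i=0$, then $s_i=0$ because $|s_i^n|<\rho_i^n$. If $\hat\rho_i>0$, then $\xi_i$ converges uniformly to $s_i/\hat\rho_i$. Hence $z_i=f_i(s_i/\hat\rho_i)$, and $\int w_i\to0$ forces $|s_i|\le q\theta_i\hat\rho_i$. The limit is a frozen solution on an interval of length $2P$, contradicting Step 1.

*Step 3: Proof of (i).* Take $R_0\le\gamma$. Starting from $t_0=0$, put

$$
\lambda_n=\Sigma(t_n),\qquad t_{n+1}=t_n+2P\lambda_n,\qquad d(t)=d_0\big((t-t_n)/\lambda_n\big)\ \text{ on }[t_n,t_{n+1}].
$$

While $|\rho|<R$, the solution exists, $\lambda_n\le mR$, and $\lambda_{n+1}\ge(1+\gamma)\lambda_n$. So $|\rho|$ reaches $R$ by time $2PmR(1+\gamma)/\gamma$. Set $d=0$ after that stage. The resulting load is smooth.

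*Step 4: Proof of (ii).* Let $d(t)=d_0(t/\lambda)$. We first show that $|\rho|<R$ for all time, provided that $R_0$ and $\lambda/R$ are small.

The integral $D(t)=\int_0^td$ is $O(\lambda)$. The vector $x=s-M_0^{-1}D$ satisfies $M_0\dot x=u+g$ and $x(0)=0$. Choose a constant $a>0$ so that $x^TM_0x\le a^2R^2$ implies $|x|\le\underline\theta R/2$.

Suppose that $|\rho|\le R$ up to a time at which $x^TM_0x=a^2R^2$. For small $\lambda/R$, some channel then has $|s_i|\ge c_1R$, and hence $|\xi_i|\ge c_1$. Every product $s_ju_j$ is nonpositive, so

$$
\frac{d}{dt}\frac{x^TM_0x}{2}=x^T(u+g)\le-c_2R+c_3(\lambda+R^2)<0,
$$

where $c_1,c_2,c_3>0$ are independent of $\lambda$ and $R$. Thus $|s_i|<\theta_iR$ as long as $|\rho|\le R$. At a first time with $\rho_i=R$, this gives $w_i=0$ and $\dot\rho_i<0$, which is impossible.

Now suppose that $\Sigma(t)<\lambda$, and let $t_0$ be the last earlier time with $\Sigma(t_0)=\lambda$. By (9), $t-t_0<2P\lambda$. Therefore $\Sigma(t)\ge\lambda\exp(-2P\bar\beta\lambda)\ge\lambda/2$ for small $\lambda$. This proves (7).

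Finally, let $|\rho_\infty|\le\lambda/(4m)$. If $\limsup|s|<\underline\theta\lambda/(4m)$, then (4) gives $\limsup\rho_i\le\lambda/(4m)$ for every $i$, contradicting (7). Since $|\ddot e|\le c_4$ for a constant $c_4$, Taylor's formula gives, for every $h>0$,

$$
\frac{\underline\theta\lambda}{4m}\le\limsup|s|\le\Big(\frac2h+\max_i\alpha_i\Big)\limsup|e|+\frac{c_4h}{2}.
$$

A sufficiently small $h$ yields $c_*>0$. ∎

When the gains $k_i$ are low, replacing (4) by another law with a bounded contraction rate does not help.

**Corollary 1.** Consider station keeping under Assumptions 1–3 and the feedback (3), with $\underline\theta>1/r(M_0)$. For each $\bar\beta>0$, there are $0<\lambda<R$ and a smooth periodic load strictly within the input limits with the following property. Inequality (7) holds for all locally absolutely continuous performance functions, however generated, that satisfy

$$
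\rho_i(0)\ge\lambda,\qquad \dot\rho_i\ge-\bar\beta\rho_i,\qquad |s_i|<\rho_i\le R\quad\text{on }[0,\infty).
$$

*Proof.* Use Step 1 with $q=1/\underline\theta$; that step does not need $q\theta_i<1$. In Step 2, replace $w_i$ by $0$. The constraint $|s_i|\le q\theta_i\hat\rho_i$ now follows from $|s_i|<\rho_i$. The last-crossing argument in Step 4 gives (7). ∎

We next bound the funnels at and above the threshold, allowing the reference to move.

**Theorem 2.** Consider (1), (3), and (4) under Assumptions 1–3. Put $\beta=\min_i\min\{\beta_i,\alpha_i/2\}$. In each case below there is a constant $L$ for which the stated implication holds.

*(i) Above the threshold:* Let $q>r(\mathcal M)$, and let $\varepsilon\in C^1$ satisfy

$$
\varepsilon(0)\ge\max\{|\rho(0)|,|e(0)|\},\qquad \dot\varepsilon\ge-\beta(\varepsilon-|\rho_\infty|).
$$

If some benchmark has accuracy $\varepsilon(t)$ and reserve $L\varepsilon(t)$, then $|\rho(t)|,|e(t)|\le L\varepsilon(t)$ for all $t\ge0$.

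*(ii) At the threshold:* Let $q=r(\mathcal M)$, with the infimum in (5) attained. Let $\varepsilon\ge\max\{|\rho(0)|,|e(0)|\}$ be constant. If some benchmark has accuracy $\varepsilon$ and reserve $L\sqrt\varepsilon$, then $|\rho(t)|,|e(t)|\le L\sqrt\varepsilon$ for all $t\ge0$.

In both cases the solution is global, all signals are bounded, and $|s_i|<\rho_i$.

*Proof.* Choose $b$ with $\min_ib_i=1$ and $\Phi(M,b)\le r'b$ on $\mathcal M$. Here $r'<q$ in case (i), and $r'=q$ in case (ii). The sets $\mathcal P(M)=M\mathcal K(M,b)$ are uniformly bounded.

*Step 1: Dependence on the inertia.* There is a constant $c$ such that, for sufficiently close $M,M'\in\mathcal M$,

$$
\mathcal P(M')\subseteq(1+a)\mathcal P(M),\qquad a=c\|M-M'\|. \tag{10}
$$

To see this, take $p\in(1+a)\mathcal P(M)$. By kick invariance, the line $p+\mathbb R\mathbf 1_i$ contains points $p^\pm$ of this set with $(M^{-1}p^\pm)_i=\pm(1+a)b_i$. For large $c$ and $a\le1$, uniform boundedness gives $\pm(M'^{-1}p^\pm)_i\ge b_i$.

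In momentum coordinates, every $M'$-kick of $p$ in channel $i$ with $|v|\le b_i$ therefore lands between $p^-$ and $p^+$. So $(1+a)\mathcal P(M)$ is invariant under these kicks. It is closed, convex, and contains $0$, which proves (10).

*Step 2: A moving invariant set.* Put $\psi=\varepsilon/\nu$, where

$$
\nu=\min\Big\{\frac12,\frac{q-r'}{3r'}\Big\}\ \text{ in (i)},\qquad \nu=\frac{\sqrt\varepsilon}{c_0}\ \text{ in (ii)}.
$$

We fix $c_0$ in Step 3 and choose $L$ last. A reserve cannot exceed $\min_i\bar\tau_i$. Taking $L$ large therefore makes $\psi$ as small as needed, and in case (ii) it does the same for $\nu$. It also makes the reserve $\delta$ exceed any required multiple of $\psi$. Below, $c$ denotes constants independent of $\nu$, $c_0$, and $L$.

Let $[0,t_1)$ be the maximal interval on which the solution exists and $\theta_i\rho_i<b_i\psi$ for all $i$. On this interval, $|s|,|s^*|\le c\psi$. Since $\dot\psi\ge-\beta\psi$ and $\beta\le\alpha_i/2$, variation of constants also gives $|e|,|e^*|\le c\psi$. By (2), the momentum difference $p=M_d(s-s^*)$ satisfies

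$$
\dot p=u-u^*+h,\qquad |h|\le c\psi .
$$

Define

$$
\mathcal P_t=(1+2\nu)\psi(t)\,\mathcal P(M_d(t)),\qquad V(t)=\operatorname{dist}(p(t),\mathcal P_t),
$$

using Euclidean distance. Since $|s(0)-s^*(0)|\le2\varepsilon(0)\le\psi(0)$, Lemma 1(a) gives $V(0)=0$. By (10), $V$ is locally Lipschitz, and $\mathcal P_t\subseteq(1+c\sigma)\mathcal P_{t+\sigma}$ for small $\sigma>0$.

Let $\pi$ be the projection of $p$ onto $\mathcal P_t$, and put $n=p-\pi$. Using $\pi/(1+c\sigma)$ as a competitor at time $t+\sigma$ gives, almost everywhere,

$$
V\dot V\le n^T(\dot p+c\pi)\le n^T(u-u^*)+c\psi\sum_i|n_i| . \tag{11}
$$

Let $G=M_d^{-1}$ and $y=G\pi$. For $|v|\le(1+2\nu)b_i\psi$, the point $\pi+(v-y_i)\mathbf 1_i/G_{ii}$ belongs to $\mathcal P_t$. The projection inequality gives $n_i(v-y_i)\le0$. Hence

$$
n_i\ne0\quad\Longrightarrow\quad\operatorname{sgn}(n_i)\,y_i\ge(1+2\nu)b_i\psi .
$$

Now $s=y+Gn+s^*$ and $|s^*|\le\nu\psi$. Whenever $\|G\|V\le\nu\psi$, every channel with $n_i\ne0$ thus satisfies $\operatorname{sgn}(n_i)s_i\ge b_i\psi>\theta_i\rho_i$. That channel is saturated, so $n_i(u_i-u_i^*)\le-\delta|n_i|$.

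By (11), $V$ cannot increase while it is this small. Therefore $V\equiv0$ on $[0,t_1)$, and

$$
|s_i|\le r'(1+2\nu)b_i\psi+\nu\psi\le r'(1+3\nu)b_i\psi . \tag{12}
$$

*Step 3: The funnel bound is never reached.* Suppose that $t_1<\infty$. By Remark 1, the solution extends past $t_1$. At that time, some channel has $\theta_i\rho_i=b_i\psi$ and $\theta_i\dot\rho_i\ge b_i\dot\psi$. By (12), $|\xi_i|\le r'(1+3\nu)\theta_i$.

In case (i), this gives $w_i=0$, and therefore

$$
\theta_i\dot\rho_i\le-\beta(b_i\psi-\theta_i\rho_{i,\infty})<-\beta b_i\big(\psi-|\rho_\infty|/\nu\big)\le b_i\dot\psi .
$$

In case (ii), smoothness of $T$ gives $w_i\le c\nu$, while $\rho_i-\rho_{i,\infty}\ge\psi/2$. For large $c_0$,

$$
\dot\rho_i\le\sqrt\varepsilon\,\big(c/c_0-\beta c_0/2\big)<0=\dot\psi .
$$

Both are contradictions. Hence $t_1=\infty$, and the bounds follow from $|\rho|,|e|\le c\psi$. ∎

For diagonal inertia, the controller of [1] lies exactly at the threshold. The square-root loss then does occur.

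**Theorem 3.** Consider station keeping under Assumptions 1–3 and (3)–(4), with $M_0$ diagonal, $q=1$, and $T'(\theta_1)>0$. For every $a>0$ there is $c>0$ with the following property. For all small $\varepsilon$, some load admits a benchmark with accuracy $\varepsilon$ and reserve $a\sqrt\varepsilon$, yet produces $\sup_t|\rho(t)|\ge c\sqrt\varepsilon$.

*Proof.* Let $\omega=\varepsilon^{-3/4}$, and take

$$
e^*=\frac{\varepsilon}{2\omega}(1-\cos\omega t)\mathbf 1_1,\qquad u^*=-(\bar\tau_1-a\sqrt\varepsilon)\mathbf 1_1 .
$$

Define $d$ so that this pair solves (1). Then $d=-u^*+O(\varepsilon^{1/4})$. For small $\varepsilon$, the load is admissible and the benchmark has the stated accuracy and reserve.

We may assume that $R:=\sup_t|\rho|\le\sqrt\varepsilon$, so the solution is global. Put $x=s_1-s_1^*$ and $z=-u_1$. By (2),

$$
(M_0)_{11}\dot x=\bar\tau_1-z+O(\sqrt\varepsilon).
$$

Write $\langle y\rangle=\limsup_{t\to\infty}t^{-1}\int_0^ty$. The functions $x,\rho_1$ are bounded, and $\bar\tau_1-z$ and $w_1$ are nonnegative. The preceding equation and (4) therefore show that $\langle\bar\tau_1-z\rangle$, $\langle|\dot x|\rangle$, $\langle w_1\rangle$, and $\langle|\dot\rho_1|\rangle$ are all $O(\sqrt\varepsilon)$.

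Since $T'(\theta_1)>0$, there is $c_1>0$ with

$$
c_1|\xi_1-\theta_1|\le k_1|T(\xi_1)-T(\theta_1)|=\bar\tau_1-z+w_1/\ell_1 .
$$

Hence $\langle|s_1-\theta_1\rho_1|\rangle=O(R\sqrt\varepsilon)$. Multiply the identity

$$
s_1^*=(s_1-\theta_1\rho_1)+(\theta_1\rho_1-x)
$$

by $\sin\omega t$, average, and integrate the last term by parts. This gives $\varepsilon/4\le O(R\sqrt\varepsilon)+O(\sqrt\varepsilon/\omega)$. The final term is $O(\varepsilon^{5/4})$, so $R\ge c\sqrt\varepsilon$. ∎

**Remark 2.** For station keeping, set $\rho_i(0)=\varepsilon$ and $\rho_{i,\infty}=\varepsilon/2$, and fix a sufficiently large $a$. Let $W(\varepsilon)$ be the supremum of $|\rho(t)|$ over all times and all loads admitting a benchmark with accuracy $\varepsilon$ and reserve $a\sqrt\varepsilon$. Theorems 1–3 and Lemma 1(b) give the following behavior as $\varepsilon\to0$.

| Dead zone | Worst-case width $W(\varepsilon)$ |
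|---|---|
| $q>r(M_0)$ | $\Theta(\varepsilon)$ |
| $q=r(M_0)$ | $O(\sqrt\varepsilon)$, and $\Theta(\sqrt\varepsilon)$ in the setting of Theorem 3 |
| $q<r(M_0)$ | at least a positive constant |

**Remark 3.** Theorem 1 does not contradict [1, Theorem 1], which does not assert that saturation ends. Evaluated on the reference, the feasibility condition of that theorem implies

$$
\bar\tau_i>\frac{2\|\rho(0)\|}{\rho_{i,\infty}}\,\sup_t\|\tau_d-d\| .
$$

In comparison, Theorem 2(i) with $\eta^*=\eta_d$ requires

$$
\bar\tau_i\ge\sup_t|\tau_{d,i}-d_i|+L\max\{|\rho(0)|,|e(0)|\},
$$

and yields $\limsup|e|\le L|\rho_\infty|$. This requirement is independent of $\rho_\infty$. As the initial data shrink, it tends to the thrust needed for exact tracking.

## IV. ANALYTICAL EXAMPLES

### A. Two and Three Channels

Let $m=2$ and $p=Ms$. A kick $\Pi_{1,v}$ preserves $p_2$ and produces

$$
p_1=\frac{v\det M+M_{12}p_2}{M_{22}},\qquad s_2=\frac{p_2-M_{21}v}{M_{22}}.
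$$

Suppose that $M_{12}M_{21}>0$. The first formula and its counterpart for channel 2 show that kicks preserve

$$
|p_1|\le M_{11}b_1+|M_{12}|b_2,\qquad |p_2|\le|M_{21}|b_1+M_{22}b_2 .
$$

The second formula then shows that (6) is an equality. Optimizing $b_2/b_1$ gives

$$
r(M)=1+2\sqrt{\frac{M_{12}M_{21}}{M_{11}M_{22}}}<3 . \tag{13}
$$

Thus $q=3$ exceeds the threshold of every symmetric inertia matrix whose blocks have size at most two.

For three channels, let $G$ be the Gram matrix of $(1,0,0)$, $(1,\sigma,0)$, and $(1,1,1)$, with $\sigma>0$. Then $M_{33}=1$ and $M_{32}=-1/\sigma$, so (6) gives $\Phi_3\ge2b_2/\sigma$. One kick in channel 3 gives $\Phi_2\ge b_3/3$. Therefore $r(M)^2\ge2/(3\sigma)$, and no single $q$ serves all symmetric $3\times3$ inertias.

Assumption 2 also permits an infinite threshold. Take $M_{11}=M_{22}=M_{12}=1$ and $M_{21}=-1$. Kicks to $v_1$ and then $v_2$ send $p_2$ to $-p_2-2v_1+2v_2$, and suitable signs make the orbit unbounded. Theorem 1(i) then applies for every dead zone.

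### B. A Vehicle in the Horizontal Plane

Consider surge and sway masses $m_1,m_2$ and a decoupled yaw inertia. Use earth-fixed coordinates, with limits on the generalized forces as in (1). At heading $\varphi$,

$$
|M_{12}|=|m_1-m_2|\,|\sin\varphi\cos\varphi|,\qquad M_{11},M_{22}\ge2\sqrt{m_1m_2}\,|\sin\varphi\cos\varphi| .
$$

Equality in (6), with all $b_i=1$, gives for every reference

$$
r(\mathcal M)\le1+\frac{|m_1-m_2|}{\sqrt{m_1m_2}} .
$$

At $\varphi=\pi/4$, (13) gives $r(M_0)=1+2|m_1-m_2|/(m_1+m_2)$. For $m_2=2m_1$, ratcheting occurs at this heading whenever $q<5/3$. For $q\ge1.71$, Theorem 2(i) applies along every admissible reference.

Finally, take $T(\xi)=\ln[(1+\xi)/(1-\xi)]$ and the values $k_i=0.7$, $\bar\tau_i=4$ from the experiment in [1]. Then $\theta_i=\tanh(20/7)>0.993$, so Corollary 1 applies as soon as some $\kappa_{ij}>0.004$. This does not imply that ratcheting occurred in that experiment. The loads constructed here may approach the actuator limits, and the sustained width may be small.

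## V. CONCLUSION

Under inertial coupling, mismatch-driven funnels can stay open on a station-keeping task that the actuators could perform exactly. The number $r(M_0)$ is the exact dead-zone threshold for this effect. Above it, the funnel width is proportional to the achievable accuracy, given a proportional reserve and small initial data.

Three points remain open. For moving references, $q>r(\mathcal M)$ is proved only to be sufficient. The square-root bound is proved sharp only for diagonal inertia. The load level and sustained width in Theorem 1 come from compactness, and their numerical values are not determined.
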